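# Second-Order Consensus on Lie Groups Without Neighbor Velocities or Controller Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers fully actuated mechanical agents on a connected Lie group. Each agent measures only its own body velocity and its configuration relative to its neighbors. It is asked whether a time-invariant, memoryless feedback can bring them exponentially to a common motion whose velocity is not fixed in advance. The answer depends on the regularity of the feedback. A $C^1$ law can do so near a velocity $w$ only if $\operatorname{tr}\operatorname{ad}_w>0$, and this condition is also sufficient on connected undirected graphs. Hence $C^1$ laws fail at every velocity on $\mathbb R^d$, $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$. In contrast, an explicit locally Lipschitz law succeeds locally near every velocity, on every connected Lie group and every fixed digraph with a spanning tree. Its parameters depend on the number of agents. On $\mathbb R^d$, a globally Lipschitz version converges from all initial states, even if the velocity readings have unknown constant biases. For out-trees on compact groups, a variant tracks a leader of unknown constant velocity. Its gains can be chosen for any given velocity bound and any compact set of initial relative configurations that avoids the cut locus.

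## I. INTRODUCTION

Second-order consensus requires a group of agents to agree on both a configuration and a velocity. Geometric designs on Lie groups are developed in [2], [3], and Krishna, Khorrami and Tzes [1] treat simple mechanical systems on a general Lie group. Their first controller uses the configurations of the neighbors and the agent's own velocity. Its aim is to bring the network to rest. Their controllers for a moving consensus (Objective II) and for reference tracking (Objective III) also use the velocities and accelerations of the neighbors. This raises the question of whether the information used by the first controller already suffices for the other two objectives.

Many designs avoid neighbor velocities by giving the controller a memory. Filters and auxiliary systems are used for double integrators in [4], for attitudes in [5], [6], and for poses in [7]. Stored position samples are used in [8]. Such designs can also dispense with the agent's own velocity. Memoryless alternatives build the final velocity into the law, either as rest [1], [3], [9] or through a preferred speed [10]. Static linear displacement coupling is known to be insufficient [11].

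These works leave open whether a nonlinear static law can negotiate an unprescribed velocity. To our knowledge, this question has not been studied. The contributions are as follows.

1. For $C^1$ laws, exponential consensus near a freely variable velocity $w$ requires $\operatorname{tr}\operatorname{ad}_w>0$. The condition is exact for connected undirected graphs.
2. On $\mathbb R^d$, an explicit globally Lipschitz law achieves global exponential consensus on every digraph with a spanning tree and a given bound on the number of agents.
3. On every connected Lie group, a locally Lipschitz law achieves Objective II locally near every velocity, for the same graphs.
4. For out-trees and a constant reference velocity, Objective III is achieved from prescribed compact sets of initial states, which are described in Theorem 4.

Several ingredients have precedents. The negative result uses Liouville's formula, whose link with unimodularity is classical [12]. The positive result imitates the clipped damping of semi-active suspensions [13]. Its scale-dependent grid resembles the zooming quantizer of [14], although there the zoom is a controller state. The emergence of friction from a fine ripple is familiar from homogenization [15].

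Section II formulates the problem and states the results, and Section III specializes them to rigid bodies. The proofs are collected in the Appendices.

### A. Notations

Let $G$ be a connected Lie group of dimension $d\ge1$, with identity $e$ and Lie algebra $\mathfrak g$. Left and right translations are $\mathscr L_g$ and $\mathscr R_g$. A basis of $\mathfrak g$ is fixed, and $|\cdot|$ is the maximum norm in that basis. For a tuple $x=(x_1,\dots,x_n)$, put $\operatorname{osc}x=\max_{i,j}|x_i-x_j|$. Scalar functions act on vectors coordinate by coordinate. The letters $C,c$ denote positive constants that may change between statements.

## II. STATIC CONSENSUS ALGORITHMS ON LIE GROUPS

Consider $n\ge2$ agents on a fixed directed graph. Let $\mathcal N_i$ be the set of in-neighbors of agent $i$ and $\delta_i=|\mathcal N_i|$. The graph is *rooted* if it contains a directed spanning tree. The normalized Laplacian is
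$$(Lx)_i=\frac1{\delta_i}\sum_{j\in\mathcal N_i}(x_i-x_j).$$
Here and below, an average over an empty set is zero.

As in [1], the agents obey
$$\gamma_i'=\mathrm T_e\mathscr L_{\gamma_i}(v_i),\qquad v_i'-\mathbb I^\sharp\big(\operatorname{ad}^*_{v_i}\mathbb I^\flat v_i\big)=\mathbb I^\sharp u_i ,$$
where $\mathbb I$ is the inertia tensor. Writing $u_i=-\operatorname{ad}^*_{v_i}\mathbb I^\flat v_i+\mathbb I^\flat F_i$ gives $v_i'=F_i$ without loss of generality. A *static law* is a choice of locally Lipschitz functions
$$F_i=F_i\big((\gamma_j^{-1}\gamma_i)_{j\in\mathcal N_i},\,v_i\big).\tag{1}$$
Under a static law, the relative configurations $h_i=\gamma_1^{-1}\gamma_i$ and the velocities satisfy the closed system
$$h_i'=\mathrm T_e\mathscr L_{h_i}(v_i)-\mathrm T_e\mathscr R_{h_i}(v_1),\qquad v_i'=F_i .\tag{2}$$
Let $\xi_w$ be the state with all $h_i=e$ and all $v_i=w$. When the $h_i$ are near $e$, define the disagreement
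$$\Delta=\max_i\big(|\log h_i|+|v_i-v_1|\big).$$

A *tracking error function* is a smooth function $\Psi_G$ on $G$ with a nondegenerate minimum at $e$. Its Hessian at $e$ is denoted by $H$, and its left-trivialized differential by $\mathsf D\Psi_G(g)=(\mathrm T_e\mathscr L_g)^*\mathrm d\Psi_G(g)$.

### Consensus objective II with a free velocity

Stopping all agents makes their velocities agree trivially. The following definition excludes this.

**Definition.** A static law achieves *free consensus at* $w_0\in\mathfrak g$ if there are $C,c>0$ and a neighborhood of $\xi_{w_0}$ with the following property. Every solution starting there exists for all $t\ge0$ and satisfies
$$\Delta(t)+|v_1(t)-w|\le Ce^{-ct}\Delta(0)\tag{3}$$
for some $w\in\mathfrak g$ that depends on the solution.

In particular, a network that already agrees on a velocity near $w_0$ keeps that velocity. The first theorem treats differentiable laws.

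**Theorem 1.**

*(i) If a $C^1$ static law, on any graph, achieves free consensus at $w_0$, then $\operatorname{tr}\operatorname{ad}_{w_0}>0$.*

*(ii) Conversely, let $\operatorname{tr}\operatorname{ad}_{w_0}>0$ and let the graph be undirected and connected. For a suitable $\Psi_G$ and all large $K_p$, the smooth law*
$$F_i=-K_p\,\mathbb I^\sharp\sum_{j\in\mathcal N_i}\mathsf D\Psi_G(\gamma_j^{-1}\gamma_i)\tag{4}$$
*achieves free consensus at $w_0$.*

*(iii) Let $G$ be unimodular. For any $C^1$ static law there is a set $S\subset\mathfrak g$, contained in countably many $C^1$ hypersurfaces, with the following property. The initial states whose solutions converge exponentially to some $\xi_w$ with $w\notin S$ form a set of measure zero.*

*Proof.* See Appendix A. ∎

No $C^1$ law therefore works at $w_0=0$ on any group, or at any velocity on a unimodular group. Part (iii) shows that some built-in constraint on the final velocity, such as rest in [1] or the preferred speed in [10], is unavoidable there. Law (4) is the first controller of [1] with its dissipation term removed.

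### A Lipschitz law

Fix $0<\alpha\le1$ and $0<\epsilon\le\alpha/200$. Define the *ruler*
$$\mathcal R=\bigcup_{k\in\mathbb Z}\,[-2^k,2^k]\times\epsilon2^k\mathbb Z\ \subset\mathbb R^2 .$$
With $\varrho(z,v)$ the Euclidean distance from $(z,v-\epsilon z)$ to $\mathcal R$, put
$$f(z,v)=-\operatorname{sgn}(z)\,\min\Big\{|z|,\ \max\big\{\alpha\epsilon|z|,\ \epsilon^{-2}\varrho(z,v)-|z|\big\}\Big\}.\tag{5}$$
The function $f$ is globally Lipschitz, vanishes at $z=0$, and satisfies $f(2z,2v)=2f(z,v)$.

Informally, $f$ is a spring force that is almost switched off in thin, slightly tilted strips of the $(z,v)$ plane. Suppose that the gap $z>0$ is opening. After $z$ has grown by an amount of order $\epsilon z$, the state leaves its strip, and $v$ drops by an amount of order $\epsilon z$ to the next one. Thus $v$ falls in proportion to the growth of $z$, as it would under relative-velocity damping. When the gap is closing, the state stays in its strip and the agent nearly coasts.

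**Theorem 2.** *For each $n$ there is $\alpha_n\in(0,1]$ such that, whenever $0<\alpha\le\alpha_n$ and $0<\epsilon\le\alpha/200$, there are $C,c>0$ with the following property. For every rooted graph with at most $n$ agents and all constants $\beta_i\in\mathbb R^d$, every solution of*
$$x_i'=v_i,\qquad v_i'=f\big((Lx)_i,\ v_i+\beta_i\big)\tag{6}$$
*in $\mathbb R^d$ satisfies*
$$N(t)+\max_i|v_i(t)-w|\le Ce^{-ct}N(0),\qquad N=\max\{\operatorname{osc}x,\operatorname{osc}v\},$$
*for some $w\in\mathbb R^d$.*

*Proof.* See Appendix B. ∎

The biases $\beta_i$ are arbitrary, so the agents do not need a common zero of velocity.

On a Lie group, take any tracking error function and set
$$z_i=\frac1{\delta_i}\sum_{j\in\mathcal N_i}H^\sharp\,\mathsf D\Psi_G(\gamma_j^{-1}\gamma_i),\qquad k_i=K(1+|v_i|),\qquad F_i=k_i\,f(k_iz_i,v_i).\tag{7}$$

**Theorem 3.** *Let $G$ be any connected Lie group, and let $\alpha,\epsilon$ be as in Theorem 2. For all sufficiently large $K$, the static law (7) achieves free consensus at every $w_0\in\mathfrak g$, on every rooted graph with $n$ agents.*

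*Proof.* See Appendix C. ∎

The graph condition is necessary. A graph that is not rooted has two disjoint groups of agents that receive no outside information, and these groups can keep two different velocities near $w_0$. By Theorem 1, local Lipschitz continuity cannot be improved to $C^1$.

### Consensus objective III with an unknown constant velocity

Let the graph be an out-tree whose root is a reference moving with constant body velocity $w$. Let $\varphi:U\to\mathfrak g$ be a diffeomorphism from an open neighborhood of $e$ onto $\mathfrak g$, with $\varphi(\exp x)=x+O(|x|^3)$. For $x=\varphi(g)$, put $J(x)=\mathrm d\varphi_g\circ\mathrm T_e\mathscr L_g$. A follower $i$ with parent $j$ uses
$$x=\varphi(\gamma_j^{-1}\gamma_i),\qquad y=J(x)v_i,\qquad F_i=J(x)^{-1}\big(\kappa_if(\kappa_ix,y)-\mathrm DJ(x)[y]\,v_i\big).\tag{8}$$
This expression is used on a ball $|x|\le R$ and is cut off smoothly outside it.

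**Theorem 4.** *Let $0<\alpha\le\alpha_2$, $0<\epsilon\le\alpha/200$ and $r,W>0$. There are $R$ and gains $\kappa_i$, independent of $w$, with the following property. Suppose that $|w|\le W$, that $|v_i(0)|\le W$ for all $i$, and that initially $\gamma_j^{-1}\gamma_i\in\varphi^{-1}(\{|x|\le r\})$ on every edge. Then under (8) all relative configurations tend to $e$ and all velocities tend to $w$, exponentially.*

*If $G$ is compact, $\varphi$ and $r$ can be chosen so that $\varphi^{-1}(\{|x|\le r\})$ contains any given compact set disjoint from the cut locus of $e$ for a bi-invariant metric.*

*Proof.* See Appendix D. ∎

The cut locus has measure zero. On a compact group, the admissible initial relative configurations can therefore fill any fraction less than one of the Haar measure.

## III. ATTITUDE CONSENSUS OF MULTIPLE RIGID BODIES

Consider rigid bodies with $\dot R_i=R_i\hat\omega_i$ and $\mathbb I\dot\omega_i+\omega_i\times\mathbb I\omega_i=u_i$. Since $\mathrm{SO}(3)$ is unimodular, no $C^1$ static torque achieves free consensus at any angular velocity.

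Take $\Psi(R)=\frac12\operatorname{tr}(\mathbf I_3-R)$. Then (7) becomes
$$u_i=\omega_i\times\mathbb I\omega_i+k_i\,\mathbb I\,f\Big(\frac{k_i}{\delta_i}\sum_{j\in\mathcal N_i}\operatorname{skew}(R_j^\top R_i)^\vee,\ \omega_i\Big),\qquad k_i=K(1+|\omega_i|).$$
With the parameters of Theorem 3, this torque achieves free consensus at every angular velocity on every rooted graph with $n$ bodies.

For reference tracking, the Rodrigues chart gives
$$\varphi(R)=\frac{4\operatorname{skew}(R)^\vee}{1+\operatorname{tr}R},\qquad J(x)=\mathbf I_3+\tfrac12\hat x+\tfrac14xx^\top .$$
It covers all rotations through angles less than $\pi$. Theorem 4 thus applies to initial relative angles up to any prescribed $\vartheta<\pi$.

## CONCLUSIONS

Relative configurations and an agent's own velocity suffice for local exponential consensus at an unprescribed velocity on every connected Lie group. No filter, delay or clock is needed. The feedback can be locally Lipschitz, but it can be $C^1$ only near velocities with $\operatorname{tr}\operatorname{ad}_w>0$.

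These are existence results. The parameter bounds given by the proofs are far too conservative for implementation, and no simulations are reported. It remains open whether one Lipschitz law can serve networks of all sizes. It is also not decided here whether smooth laws can reach a free velocity at a slower than exponential rate.

## APPENDICES

### A. Proof of Theorem 1

Near $\xi_{w_0}$, use the coordinates $v_1$ and $\zeta=(x_i,y_i)_{i\ge2}$, where $x_i=\log h_i$ and $y_i=v_i-v_1$. Put $A=\operatorname{ad}_{w_0}$.

*(i)* By (3), $F_i(e,\dots,e,w)=0$ for all $w$ near $w_0$. Hence $\partial_vF_i=0$ at $\xi_{w_0}$, and the linearization of (2) contains the closed subsystem
$$x_i'=y_i-Ax_i,\qquad y'=\mathsf Kx\tag{9}$$
for some matrix $\mathsf K$. Apply (3) to the initial state $(\zeta,v_1)=(s\zeta_0,w_0)$, divide by $s$, and let $s\to0$. Since the flow is $C^1$, every solution of (9) decays exponentially. The trace of (9), which is $-(n-1)\operatorname{tr}A$, is therefore negative.

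*(ii)* There is an $\mathbb I$-orthonormal basis $e_1,\dots,e_d$ in which all diagonal entries of $A$ equal $\operatorname{tr}A/d$. Indeed, the quadratic form of $A-(\operatorname{tr}A/d)\mathbf I$ is traceless, so it vanishes on some unit vector, and one continues in the orthogonal complement. In this basis let $\Omega=\operatorname{diag}(1,\dots,d)$, and choose $\Psi_G$ with $H=\Omega^2$.

For (4), system (9) splits over the nonzero eigenvalues $\lambda>0$ of the unnormalized Laplacian into blocks
$$x'=y-Ax,\qquad y'=-K_p\lambda\Omega^2x.$$
Put $\omega=\sqrt{K_p\lambda}$ and $y=\omega\Omega\tilde y$. The matrix of the block becomes
$$\omega\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix}-\begin{pmatrix}A&0\\0&0\end{pmatrix}.$$
The first term is skew-symmetric. It has simple eigenvalues $\pm\mathrm ik\omega$, with unit eigenvectors $(e_k,\pm\mathrm ie_k)/\sqrt2$. By first-order perturbation theory, the eigenvalues of the block are
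$$\pm\mathrm ik\omega-\frac{\operatorname{tr}A}{2d}+O(1/\omega).$$
Thus the matrix $M$ of (9) is Hurwitz for large $K_p$.

The nonlinear vector field vanishes on $\zeta=0$, so
$$\zeta'=M\zeta+O\big((|\zeta|+|v_1-w_0|)|\zeta|\big),\qquad v_1'=O(|\zeta|).$$
A quadratic Lyapunov function for $M$ gives $|\zeta(t)|\le Ce^{-ct}|\zeta(0)|$ as long as the state stays near $\xi_{w_0}$. The total variation of $v_1$ is then $O(|\zeta(0)|)$. Solutions starting close enough never leave, and (3) follows.

*(iii)* Define
$$S=\bigcup_i\big\{w:\ F_i(e,\dots,e,w)=0,\ \ \partial_vF_i(e,\dots,e,w)\ne0\big\}.$$
The implicit function theorem covers $S$ by countably many $C^1$ hypersurfaces.

Use the product of Haar and Lebesgue measures on the state space. Both translation fields in (2) preserve Haar measure, so the divergence of (2) is $\mathsf q=\sum_i\operatorname{tr}\partial_vF_i$. If a solution converges to $\xi_w$, then $\xi_w$ is an equilibrium. If also $w\notin S$, then $\mathsf q\to0$ along the solution.

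The set in the statement is therefore covered by the sets $A_{k,l}$, $k,l\in\mathbb N$, of initial states whose solutions satisfy
$$|v_1(t)|\le k,\qquad \Delta(t)\le e^{-t/k},\qquad \int_0^t\mathsf q\ge-t/k\qquad\text{for all }t\ge l.$$
For large $t$, the first two conditions bound the volume of the time-$t$ image of $A_{k,l}$ by $C_ke^{-2(n-1)dt/k}$. By Liouville's formula, this volume is at least $e^{-t/k}\operatorname{vol}A_{k,l}$. Hence $\operatorname{vol}A_{k,l}=0$. ∎

### B. Proof of Theorem 2

The coordinates decouple, so let $d=1$. Definition (5) gives
$$\alpha\epsilon|z|\le-\operatorname{sgn}(z)f\le|z|,\qquad f=-\alpha\epsilon z\ \text{ if }\varrho\le\epsilon^2|z|,\qquad f=-z\ \text{ if }\varrho\ge2\epsilon^2|z|.\tag{10}$$

The first lemma exhibits the damping hidden in $f$. It replaces $v$ by two nearby quantities whose derivatives involve $z'$.

**Lemma 1.** *Let $z,v$ be $C^1$ functions of time with $v'=f(z,v+\beta)$, where $\beta$ is constant. There are locally Lipschitz functions $P,Q$ and a measurable function $a$ with values in $[0,3]$ such that*
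$$|P-v|\le5\epsilon|z|,\qquad |Q-v|\le2\epsilon|z|,$$
*and, almost everywhere,*
$$|P'+az'|\le3\alpha|z|+24\epsilon|z'|,\tag{11}$$
$$|z|'+49\operatorname{sgn}(z)\,Q'\le-\tfrac\alpha2|z|\qquad\text{where }z\ne0\text{ and }|z|\ge4|z'|.\tag{12}$$

*Proof.* Shifting $v$, we may take $\beta=0$. Put $\eta=v-\epsilon z$.

Let $\chi(s)=\sin^2(\frac\pi2\log_2s)$ on $[1,4]$ and $\chi=0$ elsewhere. Then $\chi$ is $C^1$ and $|\chi'|\le3$. For $z\ne0$ we have $\sum_k\chi(2^{-k}|z|)=1$, with at most two nonzero terms. Each of them has $2^k\le|z|\le2^{k+2}$.

Given $m,\ell>0$ with $m\epsilon\le1/4$, let $\psi$ be the $1$-periodic function that equals $1$ within distance $m\epsilon$ of $\mathbb Z$, equals $0$ beyond distance $2m\epsilon$, and is affine in between. Its mean is $3m\epsilon$. For $z\ne0$ define
$$\lambda(z,\eta)=\sum_k\chi(2^{-k}|z|)\,\psi\Big(\frac{\eta}{\epsilon\ell2^k}\Big)\in[0,1],\qquad \Phi(z,\eta)=\frac1{3m\epsilon}\int_0^\eta\lambda(z,s)\,\mathrm ds .$$
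The function $\eta\mapsto(3m\epsilon)^{-1}\int_0^\eta\psi(s/(\epsilon\ell2^k))\,\mathrm ds$ is nondecreasing and fixes each point of $\epsilon\ell2^k\mathbb Z$. It thus differs from $\eta$ by at most $\epsilon\ell2^k$. Since the weights sum to one,
$$|\Phi-\eta|\le\epsilon\ell|z|,\qquad|\Phi_z|\le6\epsilon\ell,\qquad\Phi_\eta=\frac{\lambda}{3m\epsilon}.\tag{13}$$
In particular, $\Phi$ extends to a Lipschitz function with $\Phi(0,\eta)=\eta$.

*Construction of $P$.* Take $(m,\ell)=(1/8,4)$ and $P=\Phi(z,\eta)$. Then $|P-v|\le5\epsilon|z|$.

Suppose that $z\ne0$ and $\lambda>0$. For some $k$ with $2^k\le|z|\le2^{k+2}$, the number $\eta$ is within $\epsilon^22^k$ of a point $\eta_0\in\epsilon2^{k+2}\mathbb Z$. Since $(z,\eta_0)\in\mathcal R$, we get $\varrho\le\epsilon^2|z|$. By (10), $\eta'=-\epsilon(\alpha z+z')$. Consequently, whenever $z\ne0$,
$$P'=-\tfrac83\lambda\,(\alpha z+z')+\Phi_zz' .$$
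This gives (11) with $a=\frac83\lambda$. At almost every time with $z=0$ we have $z'=v'=0$ and hence $P'=0$. Set $a=0$ there.

*Construction of $Q$.* Take $(m,\ell)=(16,1/2)$ and $Q=(48\Phi(z,\eta)+v)/49$. Then $|Q-v|\le2\epsilon|z|$.

Suppose that $\varrho<2\epsilon^2|z|$, and choose $(z_0,\eta_0)\in\mathcal R$ within this distance of $(z,\eta)$. For every $k$ contributing to $\lambda$, we have $|z_0|\ge|z|/2\ge2^{k-1}$, so $\eta_0\in\epsilon2^{k-1}\mathbb Z$. Also $|\eta-\eta_0|\le16\epsilon\cdot\epsilon2^{k-1}$. Hence $\lambda=1$. It follows from (10) that $v'=-z$ whenever $\lambda<1$.

For $z>0$, relations (10) and (13) now give
$$48\,\frac{\mathrm d\Phi}{\mathrm dt}\le-\lambda\alpha z-\lambda z'+144\epsilon|z'|,\qquad v'\le-(1-\lambda)z .$$
If $z\ge4|z'|$, then
$$z'+49Q'\le-\lambda\alpha z-(1-\lambda)(z-z')+36\epsilon z\le-\tfrac34\alpha z+36\epsilon z\le-\tfrac\alpha2z.$$
The case $z<0$ is the same with the signs reversed. ∎

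**Lemma 2.** *In the setting of Lemma 1, suppose that on $[s,t]$ we have $|z|\le B$ and $|z'|\le b$ with $b>0$, and that $v$ stays in an interval of length $\rho$. Then*
$$|z(t)|\le\max\{|z(s)|,4b\}+49\rho+200\epsilon B .$$
*If moreover $|z|\ge4b$ on $[s,t]$, then*
$$\frac\alpha2\int_s^t|z|\le B+49\rho+200\epsilon B.$$

*Proof.* The function $49Q$ stays in an interval of length $49\rho+196\epsilon B$. For the first claim, we may assume $|z(t)|>4b$. Integrate (12) from the last time at which $|z|\le4b$, or from $s$ if there is no such time. For the second claim, integrate (12) over $[s,t]$. ∎

Now consider (6), and write $z=Lx$, $Z=\max_i|z_i|$ and $D=\operatorname{osc}v$. Then $|z_i'|\le D$ and $|v_i'|\le Z$.

Two standard facts about Laplacians are needed. For a rooted graph, $\ker L$ consists of the constant vectors. For a strongly connected graph, there is a positive probability vector $\pi$ with $\pi^\top L=0$. There are finitely many graphs with at most $n$ vertices, so we can fix $\Gamma\ge1$ and $p\in(0,1]$, depending only on $n$, such that in the respective cases
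$$Z\le\operatorname{osc}x\le\Gamma Z,\qquad\min_i\pi_i\ge p .$$

**Lemma 3.** *Given $B\ge1$ and $0<\theta\le1$, there are $T_1\ge1$ and $\alpha_*\in(0,\theta/B]$, depending only on $n,B,\theta$, with the following property for $\alpha\le\alpha_*$. Suppose that $Z,D\le B$ on $[s,t]$, where $t-s\le T_1$. Then every $v_i(t)$ is within $1/2$ of the interval $[\min v(s),\max v(s)]$. If $t-s=T_1$, then $D(t)\le\theta$.*

*Proof.* Apply Lemma 1 to each agent. We have $z'=LP+L(v-P)$ and $|(L(v-P))_i|\le10\epsilon B$. By (11),
$$P_i'=-a_i(t)(LP)_i+r_i,\qquad|r_i|\le(3\alpha+54\epsilon)B\le4\alpha B .$$
Let $y$ solve $y_i'=-a_i(t)(Ly)_i$ with $y(s)=v(s)$. The transition matrices of this system are row-stochastic. Thus $y$ stays in $[v_-,v_+]=[\min v(s),\max v(s)]$. For $\tau\ge1$ and $s\le t'\le\min\{t,s+\tau\}$, variation of constants gives
$$|v_i(t')-y_i(t')|\le10\epsilon B+4\alpha B\tau\le5\alpha B\tau .\tag{14}$$

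Suppose that $s+\tau\le t$, fix two agents $i,j$, and put $q=e^{-3\tau}$. Since $0\le a_i\le3$,
$$(v_+-y_i)'\ge-3(v_+-y_i),\qquad(y_j-v_-)'\ge-3(y_j-v_-).$$
The nonnegative function $u=D(s)-(y_i-y_j)$ is the sum of these two quantities. Hence $u(s+\tau)$ is at least $q$ times the mean of $u$ over $[s,s+\tau]$.

The mean of $v_i-v_j=(x_i-x_j)'$ over that interval is at most $2\Gamma B/\tau$, because $\operatorname{osc}x\le\Gamma B$. By (14), the mean of $u$ is at least $D(s)-2\Gamma B/\tau-10\alpha B\tau$. Using (14) once more and maximizing over $i,j$, we obtain
$$D(s+\tau)\le(1-q)D(s)+2q\Gamma B/\tau+20\alpha B\tau .\tag{15}$$

Choose $\tau=6\Gamma B/\theta$ and an integer $k\ge1$ with $(1-q)^kB\le\theta/3$. Set
$$T_1=k\tau,\qquad\alpha_*=\min\Big\{\frac{q\theta}{60B\tau},\ \frac1{10BT_1}\Big\}.$$
The first claim is (14) with $T_1$ in place of $\tau$. Iterating (15) gives
$$D(s+T_1)\le(1-q)^kB+2\Gamma B/\tau+20\alpha B\tau/q\le\theta.\qquad∎$$

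To prove the theorem, take
$$B=120n,\qquad\theta=\frac{p}{1300n},\qquad\alpha_n=\alpha_*.$$
Note that $200\epsilon B\le\alpha B\le\theta$.

The vertices from which all others can be reached form the *root component*. It is strongly connected and receives no edges from outside. Call a solution *balanced* if the graph is strongly connected, or if all agents in the root component have the same position and velocity. In the second case they keep a common position and a constant velocity, and their $z_i$ vanish identically.

*Step 1: the initial transient.* Consider a balanced solution with $Z(0),D(0)\le1$. Let $t_B\le\infty$ be the first time at which $\max\{Z,D\}=B$.

Up to time $\min\{T_1,t_B\}$, Lemma 3 keeps all velocities in one interval of length $2$. Lemma 2 with $b=\rho=2$ then gives $Z\le8+98+1=107$. Thus $t_B>T_1$ and
$$\|z(T_1)\|_1:=\sum_i|z_i(T_1)|\le107n.$$
Applying Lemma 3 on $[t-T_1,t]$ shows that $D(t)\le\theta$ for $T_1\le t\le t_B$.

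*Step 2: decrease of the position error.* Suppose that $T_1\le s<t_B$, that $\|z(s)\|_1\le107n$, and that $Z(s)>1/2$. Choose $i$ with $|z_i(s)|=Z(s)$. Assume that $z_i(s)>0$, the other sign being symmetric.

If the graph is strongly connected, $\pi^\top z=0$ provides an agent $j$ with $z_j(s)\le-p/2$. Otherwise let $j$ belong to the root component, so that $z_j\equiv0$. Let $s'\le\infty$ be the first later time at which $|z_i|$ or $|z_j|$ is $p/4$ below its value at $s$.

For $s\le t\le\min\{s',t_B\}$ we have $z_i\ge1/4$ and $z_j\le0$. By (10), $v_i$ is nonincreasing and $v_j$ is nondecreasing there. Since $D\le\theta$, every agent $k$ satisfies
$$v_j(s)-\theta\le v_k(t)\le v_i(s)+\theta .$$
This interval has length at most $3\theta$. Lemma 2 with $b=\theta$ and $\rho=3\theta$ gives
$$|z_k(t)|\le|z_k(s)|+152\theta\le|z_k(s)|+\frac p{8n}.\tag{16}$$
In particular $Z(t)<B$, so $t_B$ is not reached.

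The second part of Lemma 2, applied to agent $i$, gives $\frac\alpha8(t-s)\le2B$. Therefore $s'\le s+16B/\alpha$. At time $s'$ one coordinate has lost $p/4$, and (16) yields
$$\|z(s')\|_1\le\|z(s)\|_1-p/8 .$$

Starting from $s=T_1$, this step can be repeated at most $8B/p$ times. Hence there is a time $t_*\in[T_1,T_2]$, where $T_2=T_1+128B^2/(p\alpha)$, such that
$$\max\{Z,D\}\le B\ \text{ on }[0,t_*],\qquad\max\{Z,D\}(t_*)\le1/2 .$$
System (6) is invariant under doubling $(x,v,\beta)$, and all the constants are independent of $\beta$. Rescaling and iterating, we find that every balanced solution satisfies
$$N(t)\le4B\Gamma\,2^{-t/T_2}N(0).\tag{17}$$

*Step 3: arbitrary solutions.* Let $N_0$ be the quantity $N$ computed over the root component only. This component is autonomous and strongly connected, so $N_0$ obeys (17). Choose $T$ with $4B\Gamma\,2^{-T/T_2}\le1/2$, and let $\Lambda$ be a Lipschitz constant of (6) in the maximum norm.

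At time $s$, replace the states of all agents in the root component by the state of one of them. This changes the state by at most $N_0(s)$, does not increase $N$, and starts a balanced solution. By (17) and Gronwall's inequality,
$$N(s+T)\le\tfrac12N(s)+2e^{\Lambda T}N_0(s).$$
Also $N(t)\le e^{2(t-s)}N(s)$ for $t\ge s$. Together these bounds give $N(t)\le Ce^{-ct}N(0)$. Finally, $|v_i'|\le N$, so the velocities converge to a common limit at the same rate. ∎

### C. Proof of Theorem 3

The following standard consequence of Lipschitz continuity transfers Theorem 2 to Lie groups.

**Lemma 4.** *Under the assumptions of Theorem 2, there are $\nu,C_1,c_1>0$ with the following property. Suppose that on $[0,t_1)$ the right-hand sides of (6) are perturbed by terms of norm at most $\nu N(t)+\sigma(t)$, where $\sigma\ge0$ is continuous. Then, on that interval,*
$$N(t)\le C_1e^{-c_1t}N(0)+C_1\int_0^te^{-c_1(t-s)}\sigma(s)\,\mathrm ds .$$

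*Proof.* Take $C\ge1$ and $c$ from Theorem 2. Choose $T$ with $Ce^{-cT}\le1/4$, and put $C'=2e^{\Lambda T}$. Comparison with the unperturbed solution having the same state at time $s$ gives
$$N(t)\le Ce^{-c(t-s)}N(s)+C'\int_s^t(\nu N+\sigma),\qquad s\le t\le s+T.$$
For $\nu=1/(8CC'T)$, it follows first that $\sup_{[s,t]}N\le2CN(s)+2C'\int_s^t\sigma$. It then follows that $N(s+T)\le\frac12N(s)+2C'\int_s^{s+T}\sigma$. Iteration proves the claim. ∎

Fix $w_0$, and put $\kappa=K(1+|w_0|)$ and $x_i=\log h_i$, so that $x_1=0$. Consider the region
$$|x_i|\le r,\qquad|v_i-w_0|\le r\qquad\text{for all }i,$$
where $r\le1$ is small. Since $H^\sharp\mathsf D\Psi_G(\exp x)=x+O(|x|^2)$, we have in this region
$$x_i'=v_i-v_1+O\big((1+|w_0|)|x_i|\big),\qquad z_i=(Lx)_i+O\big(r\max_j|x_j|\big).$$
The implied constants do not depend on $w_0$, $K$ or $r$. The ratios $\mu_i=k_i/\kappa$ satisfy $|\mu_i-1|\le r$.

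Introduce the time $\tau=\kappa t$ and the positions $X_i=\kappa x_i+\int_0^\tau v_1\,\mathrm d\tau$. Let $N=\max\{\operatorname{osc}X,\operatorname{osc}v\}$, so that $\kappa|x_i|\le N$. As $f$ is Lipschitz and $|f(z,v)|\le|z|$,
$$\frac{\mathrm dX_i}{\mathrm d\tau}=v_i+O(N/K),\qquad\frac{\mathrm dv_i}{\mathrm d\tau}=\mu_if(\mu_i\kappa z_i,v_i)=f\big((LX)_i,v_i\big)+O(rN).$$
Choose $K$ large and $r$ small, independently of $w_0$, so that both errors are at most $\nu N$.

Lemma 4 gives $N(\tau)\le C_1e^{-c_1\tau}N(0)$ while the solution stays in the region. Since $|\mathrm dv_i/\mathrm d\tau|=O(N)$, each velocity has total variation $O(N(0))$. Solutions starting close enough to $\xi_{w_0}$ therefore never leave the region. For fixed $\kappa$, the quantities $N$ and $\Delta$ are comparable, and (3) follows. ∎

### D. Proof of Theorem 4

Take $\nu,C_1,c_1$ from Lemma 4 for two agents, and set $R=C_1r+1$. Below, $C_R$ denotes constants that depend only on $\varphi$ and $R$.

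We choose the gains along the tree. The induction hypothesis for a parent $j$ is that
$$|v_j(t)|\le W_j,\qquad|v_j'(t)|\le A_je^{-b_jt},\tag{18}$$
with $b_j>0$, uniformly over the admissible initial states. It holds for the root.

Let $i$ be a child of $j$, and write $\kappa=\kappa_i\ge1$. For $x=\varphi(g)$, put $\tilde J(x)=\mathrm d\varphi_g\circ\mathrm T_e\mathscr R_g$. While $|x|\le R$, law (8) gives
$$x'=y-\tilde J(x)v_j,\qquad y'=\kappa f(\kappa x,y)-\Theta,\qquad\Theta=\mathrm DJ(x)[\tilde J(x)v_j]\,J(x)^{-1}y .$$
We have $J(0)=\tilde J(0)=\mathbf I$. Differentiating $\varphi(\exp tv)=tv+O(t^3)$ twice at $t=0$ gives $\mathrm DJ(0)[v]v=0$. Consequently,
$$|(\mathbf I-\tilde J(x))v_j|\le C_RW_j|x|,\qquad|\Theta|\le C_RW_j\big(|y-v_j|+W_j|x|\big).$$

In the time $\tau=\kappa t$, consider a leader and a follower with velocities $v_j$ and $y$, and with positions $\int v_j\,\mathrm d\tau$ and $\kappa x+\int v_j\,\mathrm d\tau$. They satisfy a perturbation of (6), with $N=\max\{\kappa|x|,|y-v_j|\}$. The perturbation is bounded by
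$$\frac{C_RW_j(1+W_j)}{\kappa}\,N+\sigma,\qquad\sigma=\Big|\frac{\mathrm dv_j}{\mathrm d\tau}\Big|,\qquad\int_0^\infty\sigma\,\mathrm d\tau\le\frac{A_j}{b_j}.$$
For large $\kappa$, Lemma 4 applies. Since $N(0)\le\kappa r+C_RW$, it gives
$$|x|\le C_1r+\frac{C_1}{\kappa}\Big(C_RW+\frac{A_j}{b_j}\Big).$$
Increase $\kappa$ until the right-hand side is less than $R$. The solution then never leaves the ball.

Because $\sigma$ decays exponentially, so do $N$, $x$ and $v_i-v_j$, uniformly over the admissible initial states. In particular, $v_i=J(x)^{-1}y$ is uniformly bounded. The law (8) vanishes at $x=0$ and is locally Lipschitz, so $|v_i'|\le C|x|$. This proves (18) for agent $i$ and completes the induction.

Finally, let $G$ be compact, and let $\|\cdot\|$ be the norm of a bi-invariant metric. The cut distance $t_{\rm cut}$ is a positive continuous function on the unit sphere of $\mathfrak g$. The exponential maps $\{\|x\|<t_{\rm cut}(x/\|x\|)\}$ diffeomorphically onto the complement of the cut locus.

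Given a compact subset of this complement, choose a smooth positive function $t_0<t_{\rm cut}$ on the sphere such that the subset lies in
$$U=\exp\{\|x\|<t_0(x/\|x\|)\}.$$
Let $\phi:[0,1)\to[1,\infty)$ be smooth, nondecreasing, unbounded and equal to $1$ near $0$. Then
$$\varphi(\exp x)=\phi\big(\|x\|/t_0(x/\|x\|)\big)\,x$$
defines a diffeomorphism from $U$ onto $\mathfrak g$ that agrees with $\log$ near $e$. The image of the compact subset is bounded, which provides $r$. ∎

## REFERENCES

[1] A. B. Krishna, F. Khorrami and A. Tzes, "A consensus algorithm for second-order systems evolving on Lie groups," *IEEE Conf. Decision and Control*, 2025, arXiv:2508.17473.

[2] A. Sarlette, S. Bonnabel and R. Sepulchre, "Coordinated motion design on Lie groups," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] R. Seshan, R. N. Banavar and A. D. Mahindrakar, "A unified framework for consensus and synchronization on Lie groups admitting a bi-invariant metric," arXiv:2209.00345, 2022.

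[4] W. Ren, "On consensus algorithms for double-integrator dynamics," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[5] A. Abdessameud and A. Tayebi, "Attitude synchronization of a group of spacecraft without velocity measurements," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[6] M. Afshari, M. Boughellaba and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[7] F. Lin, M. Wang, H. Su, Z. Zeng and A. Tayebi, "Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3)," arXiv:2611.12851, 2026.

[8] W. Yu, W. X. Zheng, G. Chen, W. Ren and J. Cao, "Second-order consensus in multi-agent dynamical systems with sampled position data," *Automatica*, vol. 47, 2011.

[9] Y. Li, J. Feng and A. Tayebi, "Leader-follower attitude synchronization of rigid-body systems on SO(3)," arXiv:2609.25580, 2026.

[10] M. R. D'Orsogna, Y. L. Chuang, A. L. Bertozzi and L. S. Chayes, "Self-propelled particles with soft-core interactions: patterns, stability, and collapse," *Phys. Rev. Lett.*, vol. 96, 2006.

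[11] E. Capello and Y. Fujisaki, "Second-order multi-agent consensus via dynamic displacement interaction," *SICE Int. Symp. Control Systems*, 2020.

[12] V. V. Kozlov, "Invariant measures of the Euler–Poincaré equations on Lie algebras," *Funct. Anal. Appl.*, vol. 22, 1988.

[13] D. Karnopp, M. J. Crosby and R. A. Harwood, "Vibration control using semi-active force generators," *J. Eng. Ind.*, vol. 96, 1974.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[15] R. Abeyaratne, C. Chu and R. D. James, "Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy," *Phil. Mag. A*, vol. 73, 1996.
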